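# Exact Worst-Case Cost of Fixed-Rate Electric Vehicle Charging with a Single Interruption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Most electric vehicle (EV) charging protocols compute profiles with continuous rates and arbitrarily many interruptions. Many chargers, however, run at a fixed rate and should rarely be interrupted. We determine the worst-case cost of this mismatch when one interruption is allowed. Each EV, acting alone, can convert its profile into a random fixed-rate profile that has at most one interruption and keeps the same time window and energy. For every convex nondecreasing cost, we bound the cost after conversion in terms of the original load duration curve. In the worst case the bounds cannot be improved by centralized scheduling with any fixed number of interruptions.

For the quadratic cost, the worst-case loss is a factor of exactly 4 in the limit of large fleets. It is exactly 5 for arbitrary fleets, measured against freely interruptible fixed-rate charging. With no interruption, we show that the two factors lie in $[4,4.6)$ and $[5,5.6)$, but we do not determine them exactly.

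*Index Terms*—electric vehicle charging, discrete charging rate, bounded preemption, stochastic algorithm, load duration curve.

## Notation

| | |
|---|---|
| $n$, $t$ | EV index $1,\dots,N$; time slot index $1,\dots,T$ |
| $h_n,\ \ell_n,\ W_n$ | rate, charging length and window of EV $n$ |
| $D$ | non-EV demand |
| $f_n$, $f$ | given profile of EV $n$; total demand $D+\sum_n f_n$ |
| $r_n$, $g$ | converted profile of EV $n$; total demand $D+\sum_n r_n$ |
| $\mathcal F_n^j$ | fixed-rate profiles with at most $j$ interruptions |
| $F$ | load duration curve of $f$ |

## I. Introduction

Coordinated EV charging can fill the overnight valley in electricity demand and relieve distribution transformers. Most coordination methods let each EV vary its rate and pause freely. Gan, Topcu and Low [4] pointed out that chargers draw a fixed power and that interruptions wear the battery. How much of the benefit of valley filling survives these restrictions?

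Earlier work falls into three groups. References [1]–[3] optimize within the continuous-rate model. References [4], [5] treat fixed-rate uninterrupted charging, and bound the gap between a stochastic distributed algorithm and the best schedule of that kind. They do not compare the two models.

The third group comes from scheduling theory. Liu, Liu and Wong [6] compare uninterrupted schedules with processor speed scaling, in an online algorithm whose loss is polylogarithmic in the ratio of the lengths. For the $p$th-power cost, Yao, Demers and Shenker [7] show that spreading each job uniformly over its window loses a factor of at most $2^{p-1}p^p$. One interruption realizes this spread on average, by the wrap-around rule [8], and uninterrupted charging realizes it within a factor of 2. For large fleets and the quadratic cost this gives factors of 8 and 32, the best we can extract from the literature. Alon, Azar and Berlin [9] study bounded preemption for the value of completed jobs, where the loss is logarithmic.

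This paper makes three contributions.

1. We give a conversion that can be appended to any continuous-rate protocol. It uses no communication and at most one interruption per EV, and we bound its effect on every convex nondecreasing cost.
2. We prove that the bounds are optimal for every such cost, every load duration curve and every fixed positive number of interruptions. For the $p$th-power cost, the loss is exactly $p^p$ for large fleets. For arbitrary fleets, measured against freely interruptible fixed-rate charging, it is a moment of a generalized Dickman distribution.
3. For the uninterrupted model of [4], we determine the quadratic loss to within 15%. We also show that for $p>2$ the first interruption strictly improves the large-fleet worst case, although further ones do not.

Several ingredients are classical. The constant $p^p$ is that of Hardy's inequality [10] and also occurs in online speed scaling [11]. The constant 5 also occurs in online load balancing [12]. We use isotonic regression [13], comparison with Poisson variables as in [14], the rearrangement arguments of Lorentz and Fan [15], [16], and Riesz's rising sun lemma [17]. Sampling an instant from a preemptive schedule is the idea behind $\alpha$-point scheduling [18].

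Section II states the model. Section III gives the algorithms and theorems, Section IV applies them to three cases, and Section V concludes. The proofs are in the appendix.

## II. Problem Formulation

The non-EV demand is a vector $D\ge0$ over $T$ slots. EV $n$ has a rate $h_n>0$, an integer charging length $\ell_n\ge1$, and a window $W_n$ of at least $\ell_n$ consecutive slots. A *continuous-rate profile* is a vector $f_n$ supported on $W_n$ with
$$0\le f_n(t)\le h_n,\qquad \sum_t f_n(t)=h_n\ell_n .$$
We consider two restrictions.

**A1** The profile is *on/off*: its entries are $0$ or $h_n$.

**A2** Charging is interrupted at most $j$ times, so it consists of at most $j+1$ runs of consecutive slots.

Let $\mathcal F_n^j$ be the set of profiles satisfying both. The model of [4] is $j=0$.

A *cost* is a convex nondecreasing function $C:[0,\infty)\to[0,\infty)$. The objective value of a total demand $g$ is
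$$L_C(g):=\frac1T\sum_t C(g(t)).$$
We write $L_p$ when $C(y)=y^p$, with $1<p<\infty$. Up to normalization, $L_2$ is the objective in [4].

*Definition 1:* The *load duration curve* of a vector $f\ge0$ is the function $F$ for which $F(x)$ is the $\lceil xT\rceil$th largest entry of $f$, for $0<x\le1$. We set $F(x)=0$ for $x>1$.

*Definition 2:* The *price* and the *large-fleet price* of allowing only $j$ interruptions are
$$P_j(p):=\sup\frac{\min_{r_n\in\mathcal F_n^j}L_p(g)}{\min_{\text{on/off }f_n}L_p(f)},\qquad 
\bar P_j(p):=\sup\frac{\min_{r_n\in\operatorname{conv}\mathcal F_n^j}L_p(g)}{\min_{\text{continuous-rate }f_n}L_p(f)},$$
where the suprema are over all instances.

*Remark 1:* Replace every EV by many copies that share its rate equally. As the number of copies grows, the first ratio converges to the second. Thus $\bar P_j$ measures the joint effect of A1 and A2 when individual EVs are small, while $P_j$ measures the effect of A2 on any fleet.

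## III. Algorithms

### A. Conversion with One Interruption

Suppose that some protocol has produced continuous-rate profiles $f_1,\dots,f_N$.

**One-Interruption Conversion (OIC).** Each EV $n$ independently does the following.

1. Take the greatest convex minorant of the cumulative energy of $f_n$ on $W_n$, and let $\bar r_n$ be its vector of slopes. This is the nondecreasing isotonic regression of $f_n$ on $W_n$.
2. Write $\bar r_n=h_n\sum_{a=0}^{|W_n|}\pi_a e_a$, where $e_a$ is the indicator of the last $a$ slots of $W_n$ and $\pi$ is a probability distribution. Its mean is $\ell_n$. Put $S:=\sum_{b>\ell_n}\pi_b(b-\ell_n)$.
3. With probability $\pi_{\ell_n}$, charge in the last $\ell_n$ slots. The other outcomes, if $S>0$, are the pairs $a<\ell_n<b$, with probabilities $\pi_a\pi_b(b-a)/S$.
4. Given a pair $(a,b)$, charge in the last $a$ slots. Arrange the preceding $b-a$ slots in a circle, and also charge on a uniformly random arc of $\ell_n-a$ of them.

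*Lemma 1: The output satisfies $r_n\in\mathcal F_n^1$ and $\mathbb E r_n=\bar r_n$.*

*Proof:* See Appendix A. □

Let $0<\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. For a nonincreasing $F\ge0$ that vanishes beyond 1, and for $0<x\le 1$, define
$$X_F(x):=\sum_{i\ge1}F(xe^{\Gamma_i}),\qquad H_F(x):=\mathbb E X_F(x)=\int_x^1\frac{F(u)}u\,du .$$

**Theorem 1:** *Let $F$ be the load duration curve of $f$, and let $g$ be the total demand after OIC. For every cost $C$,*
$$L_C(\mathbb E g)\le\int_0^1C(H_F(x))\,dx. \tag{1}$$

*Proof:* See Appendix B. □

The next theorem includes the fluctuations caused by individual EVs.

**Theorem 2:** *Suppose in addition that $f(t)\ge h_n$ whenever $f_n(t)>0$. For every cost $C$,*
$$\mathbb E L_C(g)\le\int_0^1\mathbb E\,C(X_F(x))\,dx. \tag{2}$$

*Proof:* See Appendix C. □

The additional condition holds if the $f_n$ are on/off. It also holds if $D(t)\ge\max_n h_n$ in every slot.

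### B. Optimality

**Theorem 3:** *Fix $j\ge0$ and a nonincreasing $F:(0,1]\to[0,\infty)$. There is a sequence of instances, indexed by $b\to\infty$, with $D=0$ and $|W_n|=b\ell_n$ for all $n$. Each has an on/off schedule whose load duration curve is at most $F$, and for every cost $C$,*
$$\liminf_{b\to\infty}\ \min_{r_n\in\operatorname{conv}\mathcal F_n^j}L_C(g)\ge\int_0^1C(H_F(x))\,dx,$$
$$\liminf_{b\to\infty}\ \min_{r_n\in\mathcal F_n^j}L_C(g)\ge\int_0^1\mathbb E\,C(X_F(x))\,dx .$$

*Proof:* See Appendix D. □

Hence neither coordination nor any fixed number of extra interruptions improves (1) or (2).

Let $Z_p:=\sum_i e^{-\Gamma_i/p}$. This is a generalized Dickman variable, and its $i$th cumulant is $p/i$.

**Corollary 1:** *For every $j\ge1$ and $p>1$,*
$$\bar P_j(p)=(\mathbb EZ_p)^p=p^p,\qquad P_j(p)=\mathbb E Z_p^p .$$
*In particular, $\bar P_j(2)=4$, $P_j(2)=5$, $\bar P_j(3)=27$ and $P_j(3)=41.5$. For $j=0$ these values are lower bounds.*

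*Proof:* See Appendix E. □

*Remark 2:* The instances in Theorem 3 have very long horizons and many time scales, and their rates vary when $F$ does. A particular fleet may lose much less.

### C. Conversion with No Interruption

Identify slot $t$ with the interval $[t-1,t)$, and vectors with step functions. For an instant $\tau\in W_n$, let $I_\tau\subseteq W_n$ be the interval of length $\ell_n$ whose midpoint is closest to $\tau$. Let $z(\tau)\in[0,1]$ be the distance from $\tau$ to that midpoint, divided by $\ell_n/2$. Put $\omega(z):=(1+7z^2/15)^{-1/2}$.

**Uninterrupted Conversion (UC).** Each EV $n$ independently draws $\tau$ with density proportional to $f_n(\tau)\,\omega(z(\tau))$. It rounds the left endpoint of $I_\tau$ up or down to an integer at random, preserving the mean, and charges without interruption from there.

**Theorem 4:** *Let $f_1,\dots,f_N$ be any continuous-rate profiles.*

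*(a) The total demand after UC satisfies*
$$L_2(\mathbb Eg)\le4.596\,L_2(f),\qquad \mathbb EL_2(g)\le4.596\,L_2(f)+\frac1T\sum_nh_n^2\ell_n .$$
*Consequently $4\le\bar P_0(2)<4.6$ and $5\le P_0(2)<5.6$.*

*(b) Let $\rho>1$ and $p>1$. If $|W_n|\ge\rho\ell_n$ for all $n$, then*
$$\min_{r_n\in\operatorname{conv}\mathcal F_n^0}L_p(g)\le p^p\Big(\frac\rho{\rho-1}\Big)^{p-1}L_p(f).$$
*On these instances, the two quadratic prices are at least 4 and 5 and exceed these values by at most $4/(\rho-1)$.*

*Proof:* See Appendix F. □

The factor 4 also arises for very inflexible fleets, by a different mechanism.

**Theorem 5:** *(a) Restrict to instances in which some slot is used by every uninterrupted profile of every EV. The large-fleet quadratic price with $j=0$ is then exactly 4. It is attained when each EV tosses a fair coin between its earliest and its latest start.*

*(b) For every $p>2$,*
$$\bar P_0(p)\ge\Big(\frac{9^{1/p}+1}{2(9^{1/p}-4^{1/p})}\Big)^p>p^p .$$

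*Proof:* See Appendix G. □

## IV. Case Studies

### A. Perfect Valley Filling

Suppose that $f\equiv1$. For uniform $x$, the variable $H_F(x)=\ln(1/x)$ is exponential, and $X_F(x)$ is geometric with $\Pr\{X_F=i\}=2^{-i-1}$. Their second moments are 2 and 3.

With one interruption, the worst-case quadratic loss on a perfectly flat profile is therefore exactly 2 for large fleets. It is exactly 3 for arbitrary fleets with $h_n\le 1$.

### B. Distribution Networks

Both conversions are unchanged if $h_n$ and $f_n$ are multiplied by a common factor. Theorems 1 and 4(a) therefore hold simultaneously for every quantity $D'+\sum_nc_nf_n$ with $D'\ge0$ and $c_n\ge0$.

In a linearized radial feeder with nonnegative loads, line flows and voltage drops have this form. One conversion controls all of them, and the EVs need not know the network.

### C. The Distributed Stochastic Charging Algorithm

Appendix G of [4] shows that the objective $\|g\|^2$ at any equilibrium of their algorithm exceeds its minimum over the sets $\operatorname{conv}\mathcal F_n^0$ by at most $2\sum_nh_n^2\ell_n$. By Theorem 4(a), every equilibrium satisfies
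$$\|g\|^2\le4.6\,\|f\|^2+2\sum_nh_n^2\ell_n$$
for every continuous-rate schedule $f$. This relates that algorithm to ideal valley filling.

## V. Conclusions

We have found the exact worst-case cost of fixed-rate charging with any fixed positive number of interruptions, for every convex nondecreasing cost and every load duration curve. A local rule with one interruption attains it.

The exact prices with no interruption remain open. For the quadratic cost, we have confined them to $[4,4.6)$ for large fleets and $[5,5.6)$ for arbitrary fleets.

## Appendix

### A. Proof of Lemma 1

The vector $\bar r_n$ is nondecreasing on $W_n$, has entries in $[0,h_n]$, and sums to $h_n\ell_n$. So $\pi$ exists and has mean $\ell_n$. It follows that $S=\sum_{a<\ell_n}\pi_a(\ell_n-a)$, and that the probabilities in step 3 sum to 1.

An arc that does not wrap around is one run. If it wraps around, its later part adjoins the last $a$ slots. In both cases there are at most two runs.

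Given $(a,b)$, the mean of $r_n/h_n$ is
$$\frac{b-\ell_n}{b-a}\,e_a+\frac{\ell_n-a}{b-a}\,e_b .$$
Summing over all pairs gives $e_a$ the coefficient $\pi_a$ and $e_b$ the coefficient $\pi_b$. □

### B. Proof of Theorem 1

A *delay kernel at $\tau$* is a probability vector on $\{1,\dots,T\}$ that vanishes before $\tau$ and is nonincreasing from $\tau$ on. Equivalently, it is a mixture of uniform distributions on intervals that start at $\tau$.

*Lemma 2: There are delay kernels $k_{n,\tau}$ at $\tau$ such that $\bar r_n=\sum_\tau f_n(\tau)k_{n,\tau}$.*

*Proof:* Consider a maximal linear piece of the convex minorant, with slots $a,\dots,b$ and slope $c$. If $c=0$, then $f_n$ vanishes on these slots. Otherwise define
$$Q_t:=\sum_{u=a}^tf_n(u)-c(t-a).$$
The minorant touches the cumulative energy at both ends of the piece, so $Q_t\ge c$ and $Q_b=c$. Also $Q_{t+1}=Q_t-c+f_n(t+1)$. For $a\le\tau\le t\le b$, set
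$$k_{n,\tau}(t):=\frac c{Q_t}\prod_{u=\tau}^{t-1}\Big(1-\frac c{Q_u}\Big),$$
and set $k_{n,\tau}(t)=0$ for other $t$.

The sum over $t$ telescopes to 1, because $Q_b=c$. Moreover,
$$k_{n,\tau}(t+1)=k_{n,\tau}(t)\,\frac{Q_t-c}{Q_{t+1}}\le k_{n,\tau}(t)\qquad(\tau\le t<b).$$
Induction on $t$ gives $\sum_{\tau=a}^tf_n(\tau)\prod_{u=\tau}^{t-1}(1-c/Q_u)=Q_t$. Hence $\sum_\tau f_n(\tau)k_{n,\tau}(t)=c$. □

*Lemma 3: Let $w\ge0$ have load duration curve $\Phi$, and let $k_\tau$ be a delay kernel at $\tau$ for each $\tau$. Let $G$ be the load duration curve of $\sum_\tau w(\tau)k_\tau$. Then*
$$\int_0^xG\le\int_0^xH_\Phi\qquad(0\le x\le1),$$
*with equality at $x=1$.*

*Proof:* Let $A$ be a set of slots, $x=|A|/T$, and $\kappa(\tau):=\sum_{t\in A}k_\tau(t)$. If $\kappa(\tau)\ge s>0$, then $A$ has density at least $s$ in some interval starting at $\tau$.

Take such an interval for the leftmost such $\tau$, then for the leftmost one not yet covered, and so on. These intervals are disjoint, so at most $|A|/s$ slots have $\kappa(\tau)\ge s$. The $i$th largest value of $\kappa$ is therefore at most $\min(1,|A|/i)$. By the rearrangement inequality and Fubini's theorem,
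$$\frac1T\sum_\tau w(\tau)\kappa(\tau)\le\int_0^1\Phi(u)\min(1,x/u)\,du=\int_0^xH_\Phi .$$
Maximizing over $A$ proves the claim when $xT$ is an integer. Between such points the left side of the claim is linear and the right side is concave. At $x=1$ both sides equal $\int_0^1\Phi$. □

Let $\delta_\tau$ be the unit vector at $\tau$, which is a delay kernel. For $f(\tau)>0$, the mixture
$$k_\tau:=\frac{D(\tau)\delta_\tau+\sum_nf_n(\tau)k_{n,\tau}}{f(\tau)} \tag{3}$$
is a delay kernel at $\tau$, and $\mathbb Eg=\sum_\tau f(\tau)k_\tau$. By Lemma 3, $H_F$ majorizes the load duration curve of $\mathbb Eg$. The Hardy–Littlewood–Pólya inequality for convex functions [10] gives (1). □

### C. Proof of Theorem 2

We may assume that $C$ is Lipschitz. Indeed, continuing $C$ along a tangent beyond the largest possible demand leaves the left side of (2) unchanged and does not increase the right side.

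*Step 1: comparison with Poisson variables.* Fix a slot $t$. Using independent Poisson variables, and summing over $\tau$ with $f(\tau)>0$, define
$$R_n:=\sum_\tau f(\tau)\,\mathrm{Poisson}\big(f_n(\tau)k_{n,\tau}(t)/f(\tau)\big).$$
By Lemmas 1 and 2, $R_n$ has the same mean as $r_n(t)\in\{0,h_n\}$. By hypothesis, $R_n$ takes no value in $(0,h_n)$.

Outside $(0,h_n)$, a convex function $\phi$ lies above the line through its values at $0$ and $h_n$. Hence $\mathbb E\phi(r_n(t))\le\mathbb E\phi(R_n)$. By Jensen's inequality, the same comparison holds between the constant $D(t)$ and $f(t)\,\mathrm{Poisson}(D(t)/f(t))$, read as 0 if $f(t)=0$.

Replace the independent summands of $g(t)$ one at a time. By (3),
$$\mathbb EC(g(t))\le\mathbb E\,C\Big(\sum_\tau f(\tau)\,\mathrm{Poisson}(k_\tau(t))\Big). \tag{4}$$

*Step 2: a change of variables.* Let $v_1<\dots<v_m$ be the positive values of $f$, and let $v_0=0$. Put
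$$A_i:=\{\tau:f(\tau)\ge v_i\},\qquad y_i(t):=\sum_{\tau\in A_i}k_\tau(t).$$
Let $\mathcal N$ be the counting process of the $\Gamma_i$. On the cone $y_1\ge\dots\ge y_m\ge0$, define
$$V_y:=\sum_i(v_i-v_{i-1})\,\mathcal N(y_i),\qquad\Psi(y):=\mathbb EC(V_y).$$
With $y_{m+1}=0$, the variable $V_y$ is a sum of independent terms $v_i\,\mathrm{Poisson}(y_i-y_{i+1})$. So the right side of (4) equals $\Psi(y(t))$. Differentiating the Poisson probabilities gives
$$\partial_i\Psi(y)=\mathbb E\big[C(V_y+v_i)-C(V_y+v_{i-1})\big].$$
This derivative is bounded and nonnegative. It is also nondecreasing in $y$, because $V_y$ is nondecreasing in $y$ and $C$ is convex.

*Step 3: rearrangement.* The cone is convex and is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. Integrating the gradient along two parallel segments gives
$$\Psi(y\vee y')-\Psi(y')\ge\Psi(y)-\Psi(y\wedge y').$$
Repeatedly replace two incomparable vectors among $y(1),\dots,y(T)$ by their maximum and minimum. This preserves the multiset of values in each coordinate and does not decrease $\sum_t\Psi(y(t))$. The process stops, because $\sum_t(\sum_iy_i(t))^2$ strictly increases and there are finitely many arrangements.

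At the end the vectors form a chain. Therefore
$$\mathbb EL_C(g)\le\int_0^1\Psi(Y(x))\,dx,$$
where $Y_i$ is the load duration curve of $y_i$.

*Step 4: majorization.* Let $G_i(x):=\max\{0,\ln(|A_i|/(Tx))\}$. Lemma 3 with $w=1_{A_i}$ gives $\int_0^x(G_i-Y_i)\ge0$ for all $x$.

For $0\le\theta\le1$, the vector $Y^\theta:=(1-\theta)Y+\theta G$ lies in the cone and is nonincreasing in $x$. Thus $\partial_i\Psi(Y^\theta(x))$ is bounded, nonnegative and nonincreasing in $x$. It is therefore a nonnegative mixture of indicators of initial intervals, and
$$\frac d{d\theta}\int_0^1\Psi(Y^\theta)\,dx=\sum_i\int_0^1\partial_i\Psi(Y^\theta)\,(G_i-Y_i)\,dx\ge0 .$$
So $\int\Psi(Y)\le\int\Psi(G)$.

Finally, $F(u)=\sum_i(v_i-v_{i-1})1\{u\le|A_i|/T\}$, so $V_{G(x)}=X_F(x)$. This proves (2). □

### D. Proof of Theorem 3

Let $b>2j+2$ be an integer, and put $\beta:=1-1/b$, $m:=b^2$ and $T:=b^{3m}$.

The horizon is the only *cell* of level 0. For $i<m$, divide each cell of level $i$ into $b^2$ equal *periods*. The first fraction $\beta$ of each period is a cell of level $i+1$, and the rest is a *gap* of level $i$. All lengths are integers. The gaps of level $i$ occupy a fraction $\beta^i-\beta^{i+1}$ of the horizon.

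For each cell of level $i<m$, create one EV. Its window is the cell, its rate is $F(\beta^i)$, and its length is $b$ periods. EVs of rate zero can be discarded.

The length of an EV equals the total length of the level-$i$ gaps in its cell. Letting it charge there gives an on/off schedule with demand $F(\beta^i)$ on the gaps of level $i$ and zero elsewhere. Since $F(\beta^i)\le F(x)$ for $x\le\beta^i$, the load duration curve of this schedule is at most $F$.

Now take any profiles $r_n\in\mathcal F_n^j$. A run whose length is $y$ periods contains at least $y-2$ whole periods. For each EV we can therefore mark exactly $b-2j-2$ periods throughout which it charges.

Choose a slot $t$ uniformly from the gaps of level $i$. The indices of the periods containing $t$ at levels $0,\dots,i$ are independent and uniform. Given the earlier indices, the period at level $i'$ is marked by the EV of its cell with probability $\eta:=(b-2j-2)/b^2$. Hence
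$$g(t)\ge S_i:=\sum_{i'=0}^iF(\beta^{i'})B_{i'},$$
where the $B_{i'}$ are independent Bernoulli variables with mean $\eta$.

The average of $C(g)$ over these gaps is thus at least $\mathbb EC(S_i)$. The average of $g$ over them is at least $\mathbb ES_i$. This second bound is linear in the profiles, so it also holds for $r_n\in\operatorname{conv}\mathcal F_n^j$. For such profiles, Jensen's inequality shows that the average of $C(g)$ is at least $C(\mathbb ES_i)$.

Define $i(x)$ by $\beta^{i(x)+1}<x\le\beta^{i(x)}$. The two minima in the theorem are at least, respectively,
$$\int_{\beta^m}^1C(\mathbb ES_{i(x)})\,dx\qquad\text{and}\qquad\int_{\beta^m}^1\mathbb EC(S_{i(x)})\,dx .$$

Fix $x\in(0,1)$ and let $b\to\infty$, so that $\beta^m\to0$. The points $\ln(\beta^{i'}/x)$ for $0\le i'\le i(x)$ form a grid in $[0,\ln(1/x)]$ with mesh asymptotic to $1/b$. Each is selected independently with probability $\eta\sim1/b$. The selected points therefore converge in distribution to a unit-rate Poisson process on that interval.

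The function $F$ is bounded and almost everywhere continuous on $[x,1]$. Hence $S_{i(x)}$ converges in distribution to $X_F(x)$, and the Riemann sums $\mathbb ES_{i(x)}$ converge to $H_F(x)$. Since $C$ is continuous and nonnegative, Fatou's lemma completes the proof. □

### E. Proof of Corollary 1

For $\gamma\ge0$, the function $x\mapsto F(xe^\gamma)$ has $L^p$ norm $e^{-\gamma/p}\|F\|_p$. Minkowski's inequality gives $\|X_F\|_p\le Z_p\|F\|_p$ and $\|H_F\|_p\le p\|F\|_p$. The upper bounds now follow from Theorems 1 and 2, since $\mathcal F_n^1\subseteq\mathcal F_n^j$.

For the lower bounds, apply Theorem 3 with $F(x)=x^{-a}$, where $0<a<1/p$. For $x\le e^{-R}$,
$$X_F(x)\ge F(x)\sum_{\Gamma_i\le R}e^{-\Gamma_i/p}.$$
The interval $(0,e^{-R}]$ carries a fraction $e^{-R(1-ap)}$ of $\int F^p$. Let $a\uparrow1/p$ and then $R\to\infty$. Monotone convergence gives the lower bounds $(\mathbb EZ_p)^p$ and $\mathbb EZ_p^p$. □

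### F. Proof of Theorem 4

Let $\lambda\ge0$ be constant on each slot and zero outside the horizon. Define
$$M^+(\tau):=\sup_{y>0}\frac1y\int_\tau^{\tau+y}\lambda,\qquad M^-(\tau):=\sup_{y>0}\frac1y\int_{\tau-y}^\tau\lambda .$$
The rising sun lemma [17] states that $s\,|\{M^\pm>s\}|=\int_{\{M^\pm>s\}}\lambda$ for $s>0$. It yields the one-sided maximal inequality $\|M^\pm\|_q\le p\|\lambda\|_q$, where $1/p+1/q=1$ and norms are taken on $\mathbb R$. Integrating the identity over $s$ gives $\|M^\pm\|_2^2=2\langle M^\pm,\lambda\rangle$, that is,
$$\|M^\pm-\lambda\|_2=\|\lambda\|_2. \tag{5}$$
We also use that $\int_y^{y+\ell_n}\lambda$ is linear in $y$ between consecutive integers.

*(a)* Define $\mu\ge0$ by
$$\mu^2:=7\lambda^2+4(M^+-\lambda)^2+4(M^--\lambda)^2 .$$
By (5), $\|\mu\|_2^2=15\|\lambda\|_2^2$.

The instant $\tau$ divides $I_\tau$ into a left fraction $\alpha$ and a right fraction $1-\alpha$, with $\alpha^2+(1-\alpha)^2=(1+z^2)/2$. Evaluating all functions at $\tau$ and using the Cauchy–Schwarz inequality,
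$$\frac1{\ell_n}\int_{I_\tau}\lambda\le\lambda+\alpha(M^--\lambda)+(1-\alpha)(M^+-\lambda)\le\mu\sqrt{\frac17+\frac{1+z^2}8}=\sqrt{\frac{15}{56}}\,\frac\mu{\omega(z)} .$$

The function $z$ vanishes except within $\ell_n/2$ of an end of $W_n$. In each of these two zones it runs linearly between 0 and 1. Since $0\le f_n\le h_n$ and $\int f_n=h_n\ell_n$, the integral $\int f_n\,\omega(z)$ is smallest when $f_n$ fills both zones. So it is at least $h_n\ell_n\bar\omega$, where
$$\bar\omega:=\int_0^1\omega(z)\,dz=\sqrt{15/7}\,\operatorname{arsinh}\sqrt{7/15}>0.93505 .$$

Rounding the start preserves the expectation of $\langle\lambda,r_n\rangle$. With $c:=\sqrt{15/56}/\bar\omega$, we obtain
$$\mathbb E\langle\lambda,r_n\rangle\le c\,\langle\mu,f_n\rangle .$$
Also $\lambda\le\mu/\sqrt7\le c\mu$, so $\langle\lambda,D\rangle\le c\langle\mu,D\rangle$. Taking $\lambda=\mathbb Eg$ and summing,
$$\|\mathbb Eg\|_2^2\le c\,\langle\mu,f\rangle\le c\sqrt{15}\,\|\mathbb Eg\|_2\|f\|_2 .$$
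Since $15c^2<4.596$, the first bound follows.

By independence,
$$\mathbb E\|g\|_2^2\le\|\mathbb Eg\|_2^2+\sum_nh_n^2\ell_n, \tag{6}$$
which gives the second bound. If the $f_n$ are on/off, then $\sum_nh_n^2\ell_n\le\|f\|_2^2$, so $P_0(2)\le5.596$. The lower bounds come from Corollary 1.

*(b)* Let $g$ attain the minimum, and take $\lambda=g^{p-1}$. Let $s_n$ be the smallest average of $\lambda$ over an interval of length $\ell_n$ in $W_n$. First-order optimality gives $\langle\lambda,r_n\rangle=h_n\ell_ns_n$.

Put $\sigma:=\rho/(\rho-1)$. For $s>0$, replace each component $(a,b)$ of the open set $\{M^+>s\}$ by $(a,a+\sigma(b-a))$, and let $U_s$ be the union of these intervals. The sets $U_s$ decrease in $s$. Let $\mu(\tau):=\sup\{s:\tau\in U_s\}$, with $\sup\emptyset=0$. Then $\mu\ge\lambda$ almost everywhere, and
$$\|\mu\|_q\le\sigma^{1/q}\|M^+\|_q\le p\,\sigma^{1/q}\|\lambda\|_q .$$

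We have $M^+\ge s_n$ on $W_n$, except possibly in its last $\ell_n$ slots. The remaining part has length at least $(\rho-1)\ell_n$. For $s<s_n$, the component containing it is therefore extended by at least $\ell_n$. Hence $\mu\ge s_n$ on $W_n$, and
$$\|g\|_p^p=\langle\lambda,D\rangle+\sum_nh_n\ell_ns_n\le\langle\mu,f\rangle\le p\,\sigma^{1/q}\|g\|_p^{p-1}\|f\|_p .$$
This is the stated inequality.

The upper bound for arbitrary fleets follows by independent sampling and (6). The lower bounds hold because the instances of Theorem 3 satisfy $|W_n|\ge\rho\ell_n$ once $b\ge\rho$. □

### G. Proof of Theorem 5

*Upper bound in (a).* Let $K_n$ be the set of slots common to the earliest and latest profiles of EV $n$, and let $\sigma_n:=|W_n|-\ell_n$. Then $W_n$ is $K_n$ extended by $\sigma_n$ slots on each side. Since the $K_n$ share a slot,
$$|W_m\cap W_n|\ge|K_m\cap K_n|+2\min(\sigma_m,\sigma_n).$$
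The vector $y_n:=h_n1_{W_n}-f_n$ has entries in $[0,h_n]$ and sum $h_n\sigma_n$. So $\langle y_m,y_n\rangle\le h_mh_n\min(\sigma_m,\sigma_n)$.

Put $A:=\sum_nh_n1_{W_n}$, $B:=\sum_nh_n1_{K_n}$ and $u:=\sum_nf_n$. Summing over all ordered pairs $(m,n)$ gives
$$\|A\|_2^2\ge\|B\|_2^2+2\|A-u\|_2^2 .$$
By the parallelogram law, this is equivalent to $\|B\|_2^2+\|A-2u\|_2^2\le2\|u\|_2^2$.

The coin toss has $\mathbb Eg=D+(A+B)/2$. Hence
$$\|\mathbb Eg-f\|_2=\tfrac12\|B+(A-2u)\|_2\le\|u\|_2\le\|f\|_2 ,$$
and so $\|\mathbb Eg\|_2\le2\|f\|_2$.

*Lower bounds.* Let $\gamma=1/p$, and take the horizon $[-9m,9m]$ with $D=0$. For $i=1,\dots,m$, EV $i$ has window $[-9i,9i]$, length $10i$ and rate $i^{-1-\gamma}$. Every uninterrupted profile covers $[-1,1]$.

Let EV $i$ charge on $4i\le|t|\le9i$. The resulting demand is bounded uniformly in $m$, and as $|t|\to\infty$,
$$f(t)\le(p+o(1))(9^\gamma-4^\gamma)|t|^{-\gamma}.$$
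Thus $\|f\|_p\le(p+o(1))(9^\gamma-4^\gamma)(2\ln m)^{1/p}$ as $m\to\infty$.

On the horizon, set $\lambda(t):=\max(1,|t|)^{\gamma-1}$, so that $\|\lambda\|_q=(1+o(1))(2\ln m)^{1/q}$. Since $\lambda$ is even and nonincreasing in $|t|$, the interval $[-i,9i]$ minimizes its integral among the intervals available to EV $i$. That integral is $(p+o(1))(9^\gamma+1)i^\gamma$ as $i\to\infty$. For any profiles in $\operatorname{conv}\mathcal F_i^0$, it follows that
$$\langle\lambda,g\rangle\ge(p+o(1))(9^\gamma+1)\ln m .$$
Hölder's inequality gives
$$\frac{\|g\|_p}{\|f\|_p}\ge\kappa-o(1),\qquad\kappa:=\frac{9^\gamma+1}{2(9^\gamma-4^\gamma)} .$$
For $p=2$ we have $\kappa=2$, which completes (a).

For (b), let $c:=\ln(9/4)$. Using $1/y-1/(e^y-1)\le1/2$, we find for $0<\gamma\le1/2$ that
$$\frac d{d\gamma}\ln(\gamma\kappa)=-\frac{\ln9}{1+9^\gamma}+\frac1\gamma-\frac c{e^{c\gamma}-1}\le-\frac{\ln9}4+\frac c2<0 .$$
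Since $\gamma\kappa=1$ at $\gamma=1/2$, we have $\kappa>p$ whenever $p>2$. □
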